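# Four units per cluster: propensity score weighting under an arbitrary unmeasured cluster-level confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered observational data are often confounded by unmeasured features of the clusters. We ask how many units must be sampled per cluster to remove this confounding when no model is imposed on the confounder, the treatment or the outcome. With at most three units, the average treatment effect is not identified at any interior model where ignoring the clusters causes bias. With four units, the imbalance that a set of weights leaves on the unmeasured confounder is itself identified. Minimizing an estimate of it gives outcome-free weights and a confidence interval. The interval is valid in finite samples for every confounder, given $s>d/2$ derivatives in the $d$ observed covariates. For almost every propensity score that depends smoothly on finitely many cluster effects, and for every outcome model, its length with $m$ clusters is $m^{-2s/(4s+d)}$ up to a logarithmic factor. No valid interval has a better exponent, for any fixed cluster size. Neither completeness nor the existence of a bridge function is assumed. In the logistic random intercept model the same interval is nearly optimal, and the optimal exponent tends to half of a harmonic measure as $s$ grows.

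*Keywords:* Calibration; Cluster Sampling; Honest Confidence Interval; Identification; Unmeasured Confounder.

## 1 Introduction

Weighting by the inverse propensity score removes the bias due to measured confounders (Rosenbaum and Rubin, 1983). When units are sampled within schools, hospitals or households, the cluster may also affect both treatment and outcome in ways that are not recorded (Li, Zaslavsky and Landrum, 2013). Large clusters can be analyzed one at a time. Many surveys, however, take only a few units from each of many clusters.

Yang (2016) proposed calibrated weights for this setting. That paper asserts that the average treatment effect is nonparametrically identified, and estimable at the parametric rate with small clusters, if the unmeasured confounder is independent of the covariates. Example 1 below shows that this fails in general, for every fixed cluster size. A later version (Yang, 2018) assumes generalized linear mixed effect models. The underlying question remains: can weights balance an unobserved confounder when clusters are small and no model is trusted?

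One line of work imposes exponential family structure on the treatment (He, 2018; Arkhangelsky and Imbens, 2024; Ben-Michael, Feller and Keele, 2026). Another gives bounds or biases that vanish as the cluster size grows (Chernozhukov et al., 2013; Beyhum et al., 2026). A third uses other observations as proxies for the confounder (Hu and Schennach, 2008; Miao, Geng and Tchetgen Tchetgen, 2018; Deaner, 2018; Cui et al., 2024). Proxy methods assume completeness, a type of condition that is generally untestable (Canay, Santos and Shaikh, 2013). Their fast rates also assume that certain ill-posed equations have solutions, called bridge functions. Completeness is known to be generic (Chen et al., 2014; Andrews, 2017), but this fact supplies neither a rate nor a valid confidence interval.

Our aim is to answer the question without these assumptions. Consider confidence intervals that are valid for every cluster-level confounder, and let $\mathcal L_{m,n}$ be their smallest expected length with $m$ clusters of $n$ units. For almost every smooth propensity score, at every interior model with confounding bias, we prove that

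$$
\mathcal L_{m,n}\asymp 1\quad(n\le3),\qquad \mathcal L_{m,n}=m^{-2s/(4s+d)+o(1)}\quad(n\ge4\text{ fixed}).\tag{1}
$$

The exponent tends to $1/2$ as the smoothness $s$ in the covariates grows. It does not depend on the dimension of the confounder, and one procedure attains it without knowing that dimension.

The number four has a precedent. Vandermeulen and Scott (2019) showed that four observations per group, but not three, determine a finite mixture with linearly independent components among all finite mixtures. Newman (2026) studies uniqueness among all mixing laws, and Curto and Fialkow (1996) treat the related moment problem. Our identification argument uses the same kind of device, a nonnegative quartic with mean zero. The main contribution here is the quantitative result (1).

The proofs also borrow several tools. The second-order correction and the sign mixtures follow Laurent (1996) and Robins et al. (2008, 2009). Estimating a squared conditional mean from two independent copies is the double sampling of Baird (1995). The random matrix step is in the style of Sankar, Spielman and Teng (2006). Polyanskiy and Wu (2019) use complex interpolation for functionals of mixtures, as we do in Section 6.

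Section 2 gives the setup, and Section 3 constructs the weights and the interval. Section 4 states the main results. Section 5 allows design weights and dependence between the covariates and the confounder. Section 6 treats the logistic mixed effect model, and Section 7 concludes. Proofs are in the Appendix.

## 2 Basic Setup

We observe $m$ independent and identically distributed clusters with $n$ sampled units each, and usually drop the cluster index. Each cluster has an unobserved $U$, with an arbitrary law $G$ on a standard Borel space. Unit $j$ has covariates $X_j\in\mathcal X=[0,1]^d$, a treatment $A_j\in\{0,1\}$ and potential outcomes $Y_j(0),Y_j(1)$. We observe $Z_j=(X_j,A_j,Y_j)$, where $Y_j=Y_j(A_j)$. Outcomes are binary, although the upper bounds use only $0\le Y_j\le1$.

Given $U$, the units are independent and identically distributed. This holds by design when they are drawn at random, with replacement, from the cluster. The target is $\tau=\theta_1-\theta_0$, where $\theta_a=E\{Y(a)\}$. We adopt the three assumptions of Yang (2016), adding a lower bound on the covariate density.

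**Assumption 1 (Ignorability).** $Y_j(a)\perp A_j\mid X_j,U$ for $a=0,1$.

**Assumption 2 (Overlap).** $e_a(x,u)=\mathrm{pr}(A_j=a\mid X_j=x,U=u)\ge\underline e>0$ for $a=0,1$.

**Assumption 3.** $X_j$ is independent of $U$ and has a density $f\ge\underline f>0$.

Write $e=e_1$ for the propensity score, and put

$$
\mu_a(x,u)=E\{Y(a)\mid X=x,U=u\},\qquad q_a=e_a\mu_a,\qquad p_u=(e,q_0,q_1)(\cdot,u).
$$

A *model* $P$ consists of $f$ and the law of $p_U$. Let $\mathcal M$ be the class of models satisfying Assumptions 1–3.

Fix an integer $s>d/2$, and let $\|\cdot\|_s$ be the norm of the Sobolev space $H^s(\mathcal X)$. Let $\mathcal M_s\subset\mathcal M$ contain the models in which $f$ and the components of every $p_u$ have norm at most $L$. This does not restrict how $p_u$ varies with $u$.

A model is *interior* if, for some $\eta>0$, we always have $e_a\ge\underline e+\eta$ and $\eta\le q_a\le e_a-\eta$. In $\mathcal M_s$ we also require the components of $p_u$ to have norm at most $L-\eta$.

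**Definition 1.** Two models are *equivalent* if they give the same law to $(Z_1,\dots,Z_n)$. The effect is *identified at $P$* in a class if all models in that class equivalent to $P$ have the same $\tau$.

**Definition 2.** Fix $\alpha\in(0,1/2)$. A random closed interval $I$ is *honest* if it covers $\tau$ with probability at least $1-\alpha$ under every $P\in\mathcal M_s$. Let $\mathcal L_{m,n}(P)$ be the infimum of $E_P|I|$ over honest intervals.

**Example 1.** Suppose $\underline e<1/4$. Let $U$ be uniform on $[1/4,3/4]$, with $e(x,u)=u$, $q_1=1/8$ and $\mu_0=1/2$. The law of a cluster depends only on the first $n$ moments of $U$, whereas $\tau=E(1/U)/8-1/2$. Add to the density of $U$ a small multiple of the residual of $1/u$ after projection on polynomials of degree at most $n$. The new model is equivalent and has a different $\tau$. Thus no fixed $n$ gives identification everywhere, and an honest interval must sometimes stay wide.

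## 3 Methodology

We describe the treated arm. The control arm is handled by exchanging the treatment labels.

Let $V_j=(X_j,A_j)$. We let the weight $w(X_1,V_2)$ of one unit depend on a second unit from its cluster. Define

$$
Tw(x,u)=E\{w(x,V_2)\mid U=u\},\qquad \Delta_a(w)=E\big[\{1-e_a(X,U)Tw(X,U)\}^2\big].
$$

The quantity $\Delta_1(w)^{1/2}$ is the largest value of $E\{A_1w(X_1,V_2)g(X_1,U)\}-E\{g(X,U)\}$ over functions with $E(g^2)\le1$. It therefore measures imbalance on all functions of the measured and unmeasured confounders.

Two disjoint pairs of units reveal this imbalance. Let $R,R'$ be bounded functions of a pair, and write $\bar R(x,u)=E\{R(Z_1,Z_2)\mid X_1=x,U=u\}$. For an orthonormal basis $(\phi_k)$ of $L^2(f)$, conditioning on $U$ and applying Parseval's identity gives

$$
\sum_kE\{R(Z_1,Z_2)\phi_k(X_1)\,R'(Z_3,Z_4)\phi_k(X_3)\}=E\{\bar R(X,U)\bar R'(X,U)\}.\tag{2}
$$

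Taking $R=R'=1-A_1w(X_1,V_2)$ expresses $\Delta_1(w)$ in terms of observables.

The second pair also corrects the bias. Since $1=y+y(1-y)+(1-y)^2$,

$$
\theta_1=E(q_1Tw)+E\{q_1Tw\,(1-eTw)\}+E\{\mu_1(1-eTw)^2\}.\tag{3}
$$

The first term is $E\{A_1Y_1w(X_1,V_2)\}$, and the second has the form (2). The third lies between $0$ and $\Delta_1(w)$, whatever the outcome model. We therefore choose $w$ to minimize an estimate of the imbalance.

### 3.1 Computation

Let $\mathbb H$ be the Hilbert space of functions $w(x,x',a')$ whose two sections $w(\cdot,\cdot,a')$ lie in $H^s\otimes H^s$. It has a bounded reproducing kernel. Put

$$
\langle w\rangle=(1+\|w\|_{\mathbb H}^2)^{1/2},\qquad \varepsilon_m=m^{-2s/(4s+d)},\qquad \lambda=C_0\varepsilon_m/\alpha,
$$

with $C_0$ as in Theorem 3. Let $\mathbb P_m$ denote the average over clusters and over ordered quadruples of distinct units within a cluster. Because $f$ is unknown, we fit two functions, aiming at $Tw\approx1/e$ and $Tv\approx1/(fe)$.

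**Step 0.** Divide $\mathcal X$ into $J^d$ equal cubes, where $J=\lceil m^{1/(4s+d)}\rceil$. Let $B(x)$ be the vector of an $L^2(dx)$-orthonormal basis of the piecewise polynomials of degree less than $s$. Form the calibration residuals

$$
R_{jk}(w)=B(X_j)-A_jw(X_j,V_k)B(X_j),\qquad
R^\circ_{jk}(v)=\int B\,dx-A_jv(X_j,V_k)B(X_j).
$$

**Step 1.** The statistic $\mathbb P_m\{R_{12}(w)^TR_{34}(w)\}$ is a symmetric quadratic form of finite rank in $(1,w)\in\mathbb R\oplus\mathbb H$. Replace its negative eigenvalues by zero, and call the result $\hat D(w)$. Define $\hat D^\circ(v)$ from $R^\circ$ in the same way. Let $\hat w$ and $\hat v$ minimize

$$
Q(w)=\hat D(w)+2\lambda\langle w\rangle^2,\qquad Q^\circ(v)=\hat D^\circ(v)+2\lambda\langle v\rangle^2.
$$

Each is a kernel ridge problem and reduces to a finite linear system.

**Step 2.** Define

$$
\hat\theta(w,v)=\mathbb P_m\Big[A_1Y_1\big\{w(X_1,V_2)+v(X_1,V_2)B(X_1)^TR_{34}(w)\big\}\Big].
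$$

Set $\hat\theta_1=\hat\theta(\hat w,\hat v)$ and $\hat r_1=\{Q(\hat w)Q^\circ(\hat v)\}^{1/2}$. Repeat for the control arm, and report

$$
\hat\tau=\hat\theta_1-\hat\theta_0,\qquad \hat I=[\hat\tau-\hat r_0-\hat r_1,\ \hat\tau+\hat r_0+\hat r_1].
$$

**Remark 1.** The estimator is a weighted sum of the outcomes. Both the weights and the length of $\hat I$ can be computed before any outcome is seen. Clusters in which all units receive the same treatment are retained.

## 4 Main results

Let $\tau_{\rm naive}=E\{E(Y\mid A=1,X)-E(Y\mid A=0,X)\}$ be the estimand of an analysis that ignores the clusters.

**Theorem 1.** *Let $n\le3$, and let $P$ be interior in $\mathcal M$ or in $\mathcal M_s$. If $\tau\ne\tau_{\rm naive}$, then $\tau$ is not identified at $P$ in that class. In the second case, $\inf_m\mathcal L_{m,n}(P)>0$.*

**Remark 2.** Assuming completeness does not rescue inference with three units. Take any model in $\mathcal M_s$, discretize $p_U$, shrink the atoms toward an interior point, and perturb them. This gives models with finitely many latent classes and linearly independent propensity scores, which are complete. Their effects and their laws in total variation converge to those of the original model. A closed interval valid over complete models is therefore honest, and Theorem 1 applies to it.

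Let $\Delta_a^*$ be the infimum of $\Delta_a(w)$ over bounded $w$.

**Theorem 2.** *Let $n\ge4$ and $P\in\mathcal M$. The effects of any two models in $\mathcal M$ equivalent to $P$ differ by at most $\Delta_0^*+\Delta_1^*$. This bound is zero, for every $G$ and every outcome model, in each of the following cases.*

*(a) $e(x,u)=F\{\beta x_1+g(x_2,\dots,x_d,u)\}$, where $F$ is a real-analytic distribution function on $\mathbb R$, $\beta\ne0$, and $g$ is bounded and measurable.*

*(b) $U$ lies in a compact metric space $\mathcal U$, and $e$ belongs to a certain dense $G_\delta$ subset of $C(\mathcal X\times\mathcal U)$.*

Case (a) includes the logit, probit and complementary log-log links, and $U$ may be infinite dimensional. The competing models need not satisfy (a) or (b), so the analyst need not know that either holds.

**Theorem 3.** *There is a constant $C_0=C_0(s,d,L)$ such that $\hat I$ is honest for all $m\ge1$ and $n\ge4$. For every $P\in\mathcal M_s$,*

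$$
E_P|\hat I|\le C\sum_{a=0}^1\inf_{w\in\mathbb H}\{\Delta_a(w)+\varepsilon_m\langle w\rangle^2\},\tag{4}
$$

*where $C$ depends only on $(s,d,L,\underline f,\alpha)$. Moreover, $\hat\tau-\tau=O_p(E_P|\hat I|)$, and $E_P|\hat I|\to0$ whenever $\Delta_0^*=\Delta_1^*=0$.*

To obtain a rate, suppose that the propensity score depends on the cluster only through an effect $u$ in the torus $\mathbb T^r$, for some finite $r$. The outcome may still depend on any further features of the cluster.

List the functions $1$, $\cos(k^Tu)$ and $\sin(k^Tu)$, with one $k$ from each nonzero pair $\pm k\in\mathbb Z^r$, as $\psi_1,\psi_2,\dots$. Order them so that their frequencies $|k_j|$ are nondecreasing. Fix $\gamma\in(0,1)$, put $\omega_j=\exp(|k_j|^\gamma)$, and define the Banach space

$$
\mathbb S=\Big\{g=\sum_jg^{(j)}(x)\psi_j(u):\ \|g\|_{\mathbb S}=\sum_j\omega_j\|g^{(j)}\|_s<\infty\Big\}.
$$

This is a Gevrey class in $u$. It contains all real-analytic functions. It also contains cutoff functions, so periodicity is no restriction on a bounded cluster effect.

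We use "almost every" in the sense of Hunt, Sauer and Yorke (1992). A Borel set $\mathcal E\subset\mathbb S$ contains almost every element if some compactly supported random element $\zeta$ satisfies $\mathrm{pr}(b+\zeta\in\mathcal E)=1$ for all $b\in\mathbb S$. In finite dimensions this is the Lebesgue notion.

**Theorem 4.** *Let $\kappa=8+2s/d$.*

*(a) For almost every $e\in\mathbb S$, every $P\in\mathcal M_s$ with propensity score $e$ satisfies, for $n\ge4$ and $m\ge2$,*

$$
E_P|\hat I|\le C_e\,m^{-2s/(4s+d)}(\log m)^{2\kappa r/\gamma}.
$$

*If $\mathbb S$ is instead defined with $\omega_j=(1+|k_j|)^{s'}$, where $s'>\kappa r$, the bound is $C_e\,\varepsilon_m^{1-\kappa r/s'}$.*

*(b) For every interior $P\in\mathcal M_s$ and every fixed $n$, there is $c>0$ such that $\mathcal L_{m,n}(P)\ge c\,m^{-2s/(4s+d)}$ for all $m$.*

Theorems 1 and 4 together give (1). Part (b) also shows that no honest interval has length of order $m^{-1/2}$ at any interior model.

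**Remark 3.** The equation $Tw=1/e$ is severely ill-posed and need not have a solution. Its cost in part (a) is only logarithmic because the operator and the right-hand side are built from the same function. The coefficients of $1/e$ satisfy the same decay bound as those of $e$. For almost every $e$, inverting $T$ undoes that decay with only a polynomial loss.

## 5 Extension to complex designs and dependent covariates

Suppose that the sampled clusters are independent, but that sampling is unequal or informative. Let each sampled ordered quadruple $\mathbf j$ in cluster $i$ carry a known weight $d_{i\mathbf j}\ge0$. Assume that, for all bounded $g$,

$$
\sum_{\mathbf j}d_{i\mathbf j}\le\bar d,\qquad E\sum_{\mathbf j}d_{i\mathbf j}\,g(Z_{i\mathbf j})=E_P\,g(Z_1,\dots,Z_4).
$$

The second condition is the usual unbiasedness of design weights, here built from fourth-order inclusion probabilities.

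Use these weights in $\mathbb P_m$. The proof of Theorem 3 needs only that $\mathbb P_m$ is unbiased and that each cluster's contribution has a bounded second moment. By the Cauchy–Schwarz inequality,

$$
E\Big\|\sum_{\mathbf j}d_{i\mathbf j}\,g(Z_{i\mathbf j})\Big\|^2\le\bar d\,E_P\|g\|^2 .
$$

Theorems 3 and 4(a) therefore hold after $C_0$ is multiplied by $\bar d^{1/2}$.

The independence in Assumption 3 can also be dropped. Let $X$ have conditional density $f(x\mid u)$, obeying the same bounds for each $u$. The coverage proof in Appendix C is unchanged. If $f\in\mathbb S$, Theorem 4(a) holds as well, as shown at the end of its proof.

## 6 An Application to the logistic mixed effect model

A particular parametric model can lie in the exceptional set of Theorem 4(a). We examine the one most used in practice,

$$
e(x,u)=\{1+\exp(-\beta^Tx-u)\}^{-1},\qquad \beta\ne0,\quad u\in[u_0,u_1],\quad u_0<u_1.\tag{5}
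$$

Define the disjoint real intervals

$$
K_U=[\exp u_0,\exp u_1],\qquad K_X=\{-\exp(-\beta^Tx):x\in\mathcal X\}.
$$

Let $h$ be the continuous function on the Riemann sphere that equals $0$ on $K_U$, equals $1$ on $K_X$, and is harmonic elsewhere. Put $\vartheta=\min\{h(0),h(\infty)\}\in(0,1)$.

**Theorem 5.** *(a) If $P\in\mathcal M_s$ satisfies (5) and $n\ge4$, then $E_P|\hat I|\le m^{-2s\vartheta/(4s+d)+o(1)}$.*

*(b) Let $G$ have a density bounded away from zero on $[u_0,u_1]$, and let $n$ be fixed. There is a real-analytic outcome model at which every interval that is valid for all laws of $U$ on $[u_0,u_1]$ has expected length at least $m^{-\vartheta/2-o(1)}$. This holds even if $f$, $e$, $\mu_0$ and $\mu_1$ are known functions.*

For smooth $f$, the model in (b) belongs to $\mathcal M_s$ for every $s$, with a suitable $L$. The two exponents agree as $s\to\infty$. Thus $\hat I$, which needs four units and does not know the link, is nearly as short as any interval that knows the link and uses any fixed number of units.

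For example, suppose $U$ and $-\beta^TX$ have the same range. Then $K_X=-K_U$, symmetry gives $\vartheta=1/2$, and the limiting exponent is $1/4$.

## 7 Discussion

With four units per cluster, balance on an unmeasured cluster-level confounder can be estimated from the data. For almost every smooth propensity score, the fourth unit takes inference from impossible to nearly parametric, and no further fixed number of units improves the exponent.

The results have limits. Coverage is uniform, but the constant in Theorem 4(a) depends on $e$, and Example 1 rules out a rate that is uniform over $\mathcal M_s$. We have not determined the exact logarithmic factor in Theorem 4, or the exact exponent in Theorem 5 for finite $s$. The constant $C_0$ comes from Markov's inequality and is conservative, and we have not studied numerical performance. Finally, the method needs identically distributed units within a cluster, so it does not cover panels with unrestricted time effects.

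## Appendix

We use the standard two-point bound (Low, 1997). If $I$ has coverage $1-\alpha$ under both $P$ and $P'$, then

$$
E_P|I|\ge|\tau(P)-\tau(P')|\,(1-2\alpha-\mathrm{TV}),\tag{6}
$$

where TV is the total variation distance between the laws of the sample. Indeed, under $P$ the interval contains both effects with probability at least $1-2\alpha-\mathrm{TV}$. If $\chi^2$ is the divergence for one cluster, then $4\,\mathrm{TV}^2\le(1+\chi^2)^m-1$. The last factor in (6) is therefore bounded away from zero when $m\chi^2$ is small enough.

We also use standard facts about $H^s$ for $s>d/2$. It embeds in $C(\mathcal X)$, and $\|gg'\|_s\le C\|g\|_s\|g'\|_s$. The norm $\|1/g\|_s$ is bounded in terms of $\|g\|_s$ and $\inf|g|$. The projection $\Pi$ on the span of $B$ satisfies the Bramble–Hilbert bound $\|g-\Pi g\|_2\le CJ^{-s}\|g\|_s$.

### Appendix A. Proof of Theorem 1

Identification with fewer than three units implies identification with three, so take $n=3$. We assume that $\tau$ is identified at $P$ and show that $\tau=\tau_{\rm naive}$.

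Let $p,p'$ be independent copies of $p_U$, and put

$$
p^z=\tfrac12(p+p')+\tfrac z2(p-p').
$$

The constraints defining the class are convex and $P$ is interior. Hence, for some $\delta>0$, $p^z$ satisfies them for all $|z|\le1+\delta$. Let $P_z$ be the model with density $f$ and the law of $p^z$, and put $g(z)=\tau(P_z)$. Then $P_1=P$ and $P_{-z}=P_z$.

The law of three units under $P_z$ is an even polynomial in $z$ of degree at most three, so it is affine in $z^2$. Every mixture of the $P_z$ in which $z^2$ has mean one is thus equivalent to $P$, and must have effect $g(1)$.

Apply this to two-point mixtures. For all $0\le y_1<1<y_2\le(1+\delta)^2$, the points $(y,g(y^{1/2}))$ at $y=y_1,1,y_2$ are collinear. It follows that $g(z)=g(0)+cz^2$ on $[-1-\delta,1+\delta]$ for some $c$.

On the other hand,

$$
g(z)=E\int(q_1^z/e_1^z-q_0^z/e_0^z)f\,dx .
$$

For complex $z$ with $|\mathrm{Re}\,z|<1+\delta$, the denominators have real part at least $\underline e$, and the numerators have modulus at most $1+|z|$. So $g$ is analytic on this strip and grows at most linearly. The identity $g(z)=g(0)+cz^2$ extends to the strip, which forces $c=0$. Hence $\tau(P_0)=\tau(P)$.

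The effect is also identified at $P_0$. To see this, note that $P$ is equivalent to a mixture of $P_0$ and $P_{1+\delta}$ with positive weight on $P_0$. Replacing $P_0$ by an equivalent model with a different effect would contradict identification at $P$.

The model $P_0$ is interior by convexity, so the argument can be repeated. By induction, the model given by the average of $2^k$ independent copies of $p_U$ has effect $\tau(P)$ for every $k$. These averages converge in mean square to $E(p_U)$. The ratio $q_a/e_a$ is Lipschitz on the allowed range, so their effects converge to $\tau_{\rm naive}$. Thus $\tau(P)=\tau_{\rm naive}$.

The last assertion follows from (6) with $\mathrm{TV}=0$. ∎

### Appendix B. Proof of Theorem 2

Fix a bounded $w$. By (2), equivalent models share the value of $\Delta_1(w)$. They share the first term of (3), which is an observable mean. They share the second by (2), with $R=1-A_1w(X_1,V_2)$ and $R'=A_1Y_1w(X_1,V_2)$. Their values of $\theta_1$ therefore differ by at most $\Delta_1(w)$. Taking infima and adding the two arms proves the bound.

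Let $\mathcal R$ be the closure in $L^2(G)$ of the functions $E\{\ell(V)\mid U\}$ with $\ell$ bounded. The functions $Tw$ are dense in $L^2(f)\otimes\mathcal R$, and $\Delta_a(w)\le E\{(1/e_a-Tw)^2\}$. It thus suffices to show that $1/e_a(x,\cdot)\in\mathcal R$ for almost every $x$.

*(a)* Let $\nu\perp\mathcal R$. Then $\int e(x,u)\nu(u)\,dG(u)=0$ for almost every $x$. Fix $(x_2,\dots,x_d)$ such that this holds for almost every $x_1$. Let $\rho$ be the image of the signed measure $\nu\,dG$ under $g(x_2,\dots,x_d,\cdot)$. It has compact support.

The function $y\mapsto\int F(y+y')\,d\rho(y')$ is real-analytic and vanishes on a set of positive measure, so it vanishes everywhere. Differentiate and take Fourier transforms. The transform of the density $F'$ is nonzero near the origin, so that of $\rho$ vanishes there. The latter transform is entire, and hence $\rho=0$.

Thus $\nu$ is orthogonal to every bounded function of $g(x_2,\dots,x_d,\cdot)$, including $1/e_a(x,\cdot)$. Letting $\nu$ range over a countable dense subset of $\mathcal R^\perp$ proves the claim.

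*(b)* For $\psi\in C(\mathcal U)$ and $k\ge1$, let $O_{\psi,k}$ be the set of $e\in C(\mathcal X\times\mathcal U)$ such that

$$
\sup_u\Big|\psi(u)-\int\varphi(x)e(x,u)\,dx\Big|<1/k
$$

for some continuous $\varphi$. This set is open.

It is also dense. Finite sums $e'=\sum_lg_l(x)\chi_l(u)$ are dense by the Stone–Weierstrass theorem. Given such a sum, choose a continuous $\varphi$ with $\|\varphi\|_2=1$ that is orthogonal to all the $g_l$. For every $\delta\ne0$, integrating $e'+\delta\varphi\psi$ against $\varphi/\delta$ gives $\psi$.

Intersect the sets $O_{\psi,k}$ over all $k$ and a countable dense set of $\psi$. For $e$ in this dense $G_\delta$, the choices $\ell(x,a)=a\varphi(x)/f(x)$ show that $\mathcal R\supset C(\mathcal U)$. Hence $\mathcal R=L^2(G)$. ∎

### Appendix C. Proof of Theorem 3

For the treated arm, define

$$
\rho_w=f(1-eTw),\quad \rho^\circ_v=1-feTv,\quad D(w)=E\int\rho_w^2\,dx,\quad D^\circ(v)=E\int(\rho_v^\circ)^2dx .
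$$

*Means.* We have $\|Tw(\cdot,u)\|_s\le\sup_{x',a'}\|w(\cdot,x',a')\|_s\le C\|w\|_{\mathbb H}$. Consequently, for each $u$,

$$
\|\rho_w\|_s\le C\langle w\rangle,\qquad\|\rho_v^\circ\|_s+\|fq_1Tv\|_s\le C\langle v\rangle .
$$

Given $U$, the pairs $(1,2)$ and $(3,4)$ are independent, and $E\{R_{12}(w)\mid U\}=\int B\rho_w\,dx$. Therefore

$$
D(w)-E\{R_{12}(w)^TR_{34}(w)\}=E\|\rho_w-\Pi\rho_w\|_2^2\le CJ^{-2s}\langle w\rangle^2.
$$

The same holds for $D^\circ$ and $R^\circ$. Similarly,

$$
E\hat\theta(w,v)=E\int fq_1Tw\,dx+E\int(fq_1Tv)\,\Pi\rho_w\,dx .
$$

Since $\theta_1=E\int f\mu_1\,dx$ and $q_1=e\mu_1$, subtraction gives

$$
\theta_1-E\hat\theta(w,v)=E\int\mu_1\rho_w\rho^\circ_v\,dx+E\int\{fq_1Tv-\Pi(fq_1Tv)\}(\rho_w-\Pi\rho_w)\,dx .
$$

Its absolute value is at most $\{D(w)D^\circ(v)\}^{1/2}+CJ^{-2s}\langle w\rangle\langle v\rangle$. Note that $J^{-2s}\le\varepsilon_m$.

*Fluctuations.* The two statistics in Step 1, before truncation of eigenvalues, and the statistic $\hat\theta$ are values of random bilinear forms on $\mathbb R\oplus\mathbb H$. Point evaluations on $\mathbb H$ have bounded norm. Also $B(x)^T\int B\,dx=1$, because constants lie in the span of $B$.

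The form contributed by one quadruple is thus a sum of at most four forms of rank one. Its Hilbert–Schmidt norm is at most $C\{1+|B(X_1)^TB(X_3)|\}$. By orthonormality,

$$
E\big[\{B(X_1)^TB(X_3)\}^2\big]\le(\sup f)^2\dim B\le CJ^d .
$$

Clusters are independent. Each averaged form therefore deviates from its mean, in expected Hilbert–Schmidt norm, by at most $C(J^d/m)^{1/2}\le C\varepsilon_m$.

The means of the two quadratic forms are positive semidefinite, since each is the expected squared norm of a conditional mean. Removing negative eigenvalues is the Hilbert–Schmidt projection on the cone of such forms, so it cannot increase the deviation.

It follows that there is a random variable $\Xi\ge0$ with $E\Xi\le C_0\varepsilon_m$ such that, for both arms and all $w,v$ simultaneously,

$$
\begin{gathered}
|\hat D(w)-D(w)|\le\Xi\langle w\rangle^2,\qquad|\hat D^\circ(v)-D^\circ(v)|\le\Xi\langle v\rangle^2,\\
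|\hat\theta(w,v)-\theta_1|\le\{D(w)D^\circ(v)\}^{1/2}+\Xi\langle w\rangle\langle v\rangle .
\end{gathered}\tag{7}
$$

*Coverage.* By (7) and the Cauchy–Schwarz inequality,

$$
|\hat\theta_1-\theta_1|\le\{D(\hat w)+\Xi\langle\hat w\rangle^2\}^{1/2}\{D^\circ(\hat v)+\Xi\langle\hat v\rangle^2\}^{1/2}\le\max(1,\Xi/\lambda)\,\hat r_1 .
$$

Markov's inequality gives $\mathrm{pr}(\Xi>\lambda)\le\alpha$. This proves honesty. The same display gives $\hat\tau-\tau=O_p(E|\hat I|)$.

*Length.* For fixed $w$ and $v$, the minimizing property and (7) give

$$
2E\hat r_1\le EQ(w)+EQ^\circ(v)\le D(w)+D^\circ(v)+3\lambda(\langle w\rangle^2+\langle v\rangle^2).\tag{8}
$$

Take $v(x,x',a')=w(x,x',a')/f(x)$. Then $\langle v\rangle\le C\langle w\rangle$ and $D(w)+D^\circ(v)\le C\Delta_1(w)$, which proves (4).

Finally, $\mathbb H$ is dense in $L^2$ of the law of $(X_1,V_2)$, and $\Delta_a^{1/2}$ is Lipschitz in that norm. The right side of (4) therefore tends to zero when $\Delta_0^*=\Delta_1^*=0$. ∎

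### Appendix D. Proof of Theorem 4

Both lemmas hold for either choice of the weights $\omega_j$.

**Lemma 1 (Wiener–Gelfand).** *The space $\mathbb S$ is a Banach algebra under an equivalent norm. If $g\in\mathbb S$ has no zeros, then $1/g\in\mathbb S$.*

*Proof.* Pass to complex Fourier series in $u$. The weight $\omega(k)$ is submultiplicative, which gives the first claim.

Consider a multiplicative linear functional on $\mathbb S$. Its restriction to $H^s$ is evaluation at a point of $\mathcal X$, because $H^s$ is closed under conjugation and under inversion of nonvanishing functions. Its value at each $\exp(iu_l)$ has modulus one, because $\omega(Nk)^{1/N}\to1$ for every $k$. By continuity the functional is evaluation at a point of $\mathcal X\times\mathbb T^r$. Gelfand's theorem now gives the second claim. ∎

**Lemma 2.** *Almost every $b\in\mathbb S$ has the following property. For every $g\in\mathbb S$ there is $C$ such that, for all large $N$, some $w_N\in H^s\otimes H^s$ satisfies*

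$$
\|w_N\|\le CN^\kappa,\qquad\sup_{x,u}\Big|g(x,u)-\int w_N(x,x')b(x',u)\,dx'\Big|\le CN^\kappa/\omega_N .
$$

*Proof.* Let $(\varphi_l)$ be the orthonormal cosine basis of $L^2(\mathcal X)$, ordered by frequency, so that $\|\varphi_l\|_s\le Cl^{s/d}$. Put

$$
M_{jl}=\omega_j\int b^{(j)}\varphi_l\,dx,\qquad M_N=(M_{jl})_{j,l\le N}.
$$

Then $\sum_j|M_{jl}|\le\|b\|_{\mathbb S}$ for every $l$.

Let $\mathcal E$ be the Borel set of $b$ for which, for all large $N$, every row of $M_N$ is at distance greater than $N^{-7-s/d}$ from the span of the other rows. We first show that $\mathcal E$ contains almost every element. Take

$$
\zeta=\sum_{j,l\ge1}\xi_{jl}\,\omega_j^{-1}j^{-2}l^{-2-s/d}\varphi_l(x)\psi_j(u),
$$

with $\xi_{jl}$ independent and uniform on $[-1,1]$. The series converges absolutely in $\mathbb S$, uniformly in $\xi$, so $\zeta$ has compact support.

For any fixed $b$, the matrix $M_N$ of $b+\zeta$ has independent entries with densities at most $N^{4+s/d}/2$. Condition on all rows but one, and choose a unit vector orthogonal to them. One of its coordinates has modulus at least $N^{-1/2}$. Its inner product with the remaining row therefore has density at most $N^{9/2+s/d}/2$.

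That row is thus within $N^{-7-s/d}$ of the span of the others with probability at most $N^{-5/2}$. A union bound over the rows and the Borel–Cantelli lemma give $b+\zeta\in\mathcal E$ almost surely.

Now let $b\in\mathcal E$, and let $N$ be large. Each column of $M_N^{-1}$ has norm equal to the reciprocal of one of these distances. All entries of $M_N^{-1}$ are hence at most $N^{7+s/d}$ in modulus. Define

$$
c_l=\sum_{j\le N}(M_N^{-1})_{lj}\,\omega_jg^{(j)},\qquad w_N(x,x')=\sum_{l\le N}c_l(x)\varphi_l(x').
$$

Then $\|c_l\|_s\le N^{7+s/d}\|g\|_{\mathbb S}$, which gives $\|w_N\|\le CN^{8+2s/d}$. The first $N$ coefficients of the residual vanish by construction, so

$$
g-\int w_Nb\,dx'=\sum_{j>N}\frac{\psi_j}{\omega_j}\Big(\omega_jg^{(j)}-\sum_{l\le N}M_{jl}c_l\Big).
$$

Its supremum is at most $C\omega_N^{-1}(\|g\|_{\mathbb S}+\|b\|_{\mathbb S}\sum_{l\le N}\|c_l\|_s)\le CN^\kappa/\omega_N$. ∎

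*Proof of (a).* By Assumption 2 and Lemma 1, $1/e_a\in\mathbb S$. Apply Lemma 2 with $b=e$ and $g=1/e_a$, and set $w(x,x',a')=a'w_N(x,x')/f(x')$. Then $Tw=\int w_Ne\,dx'$ and $\|w\|_{\mathbb H}\le CN^\kappa$. By (4),

$$
E|\hat I|\le CN^{2\kappa}(\omega_N^{-2}+\varepsilon_m).
$$

Take the least $N$ with $\omega_N^{-2}\le\varepsilon_m$. Since $|k_N|\asymp N^{1/r}$, the first choice of weights gives $N\le C(\log m)^{r/\gamma}$, and the second gives $N\le C\varepsilon_m^{-r/(2s')}$. Small values of $m$ are absorbed in $C_e$. This proves (a).

For the dependent covariates of Section 5, apply Lemma 2 to $b=fe$ and use the functions $a'w_N(x,x')$. Take $g=1/e_a$ to construct $w$ and $g=1/(fe_a)$ to construct $v$, and use (8). Multiplication by $f$ is a linear automorphism of $\mathbb S$ by Lemma 1, so the conclusion again holds for almost every $e$. ∎

*Proof of (b).* Let $\chi\ne0$ be a smooth function supported in the open unit cube. Let $x_c$ be the lower corners of the $J^d$ cubes of Step 0. For signs $\sigma=(\sigma_c)$, put

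$$
b_\sigma(x)=\delta\sum_c\sigma_c\,\chi\{J(x-x_c)\},\qquad\delta=c_0J^{-s}.
$$

Then $\|b_\sigma\|_s\le Cc_0$. Define $P'$ by drawing independent uniform signs for each cluster and replacing $(e,q_0,q_1)$ by $(e+b_\sigma,q_0-b_\sigma,q_1)$. Since $P$ is interior, $P'\in\mathcal M_s$ for small $c_0$.

Under $P'$ the conditional effect is

$$
\frac{q_1}{e_1+b_\sigma}+\frac{e_0-q_0}{e_0-b_\sigma}-1 .
$$

For $|b|<y\le1$, the average of $1/(y+b)$ and $1/(y-b)$ exceeds $1/y$ by at least $b^2$. Averaging over the signs gives

$$
\tau(P')-\tau(P)\ge\eta\underline f\,\delta^2\int\chi^2dx\ge c\,\varepsilon_m .
$$

Given the covariates and $(U,\sigma)$, the likelihood of a cluster is a product of $n$ factors, the $j$th being affine in $b_\sigma(X_j)$. If the units lie in distinct cubes, averaging over $\sigma$ returns the likelihood under $P$. Otherwise the linear terms still vanish, and the difference is $O(\delta^2)$.

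Two units share a cube with probability $O(J^{-d})$, and the conditional likelihood under $P$ is at least $\eta^n$. Hence $m$ times the chi-squared divergence is at most $Cm\delta^4J^{-d}\le Cc_0^4$. Choose $c_0$ small and apply (6). ∎

### Appendix E. Proof of Theorem 5

Write $z=\exp u\in K_U$ and $t=t(x)=-\exp(-\beta^Tx)\in K_X$. Then

$$
e_1=\frac z{z-t},\qquad e_0=\frac{-t}{z-t},\qquad\frac1{e_1}=1-\frac tz,\qquad\frac1{e_0}=1-\frac zt .
$$

Fix a small $\iota>0$. Constants may depend on it.

*(a)* Define $T_0:H^s\oplus H^s\to L^2(G)$ by $T_0\ell=E\{\ell(V)\mid U\}$. Use $w=1-t(x)\ell$ and $w=1-\ell/t(x)$ for the two arms in (4). It then suffices to show, for $g=1/z$ and for $g=z$, that

$$
\mathcal K:=\min_\ell\{\|g-T_0\ell\|^2+\varepsilon_m\|\ell\|^2\}\le C\varepsilon_m^{\vartheta-\iota}.
$$

Let $\ell$ be the minimizer and put $\nu=g-T_0\ell$. The normal equation $T_0^*\nu=\varepsilon_m\ell$ gives

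$$
\int g\nu\,dG=\mathcal K,\qquad\|\nu\|\le\mathcal K^{1/2},\qquad\|T_0^*\nu\|\le(\varepsilon_m\mathcal K)^{1/2}.
$$

Put $\phi_a(x)=\int e_a(x,u)\nu(u)\,dG(u)$. Testing $T_0^*\nu$ against $1(a'=a)\varphi/f$ shows that

$$
\Big|\int\phi_a\varphi\,dx\Big|\le C(\varepsilon_m\mathcal K)^{1/2}\|\varphi\|_s .
$$

The derivatives of $\phi_a$ of any order $k$ are bounded by $C_k\mathcal K^{1/2}$. At a given point of $\mathcal X$, take for $\varphi$ a smooth one-sided kernel of order $k$ and bandwidth $\delta\le1/2$, supported in $\mathcal X$. This yields

$$
\sup|\phi_a|\le C_k\mathcal K^{1/2}(\varepsilon_m^{1/2}\delta^{-s-d}+\delta^k).
$$

Balancing the two terms, with $k$ large, gives $\sup|\phi_a|\le C\mathcal K^{1/2}\varepsilon_m^{(1-\iota)/2}$.

Now let $t$ be a complex variable, and define

$$
\Phi(t)=\int\frac{\nu\,dG}{z-t}\quad\text{if }g=1/z,\qquad\Phi(t)=\int\frac{tz\,\nu\,dG}{t-z}\quad\text{if }g=z .
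$$

In both cases $\Phi$ is analytic on the sphere outside $K_U$. It equals $\mathcal K$ at $t=0$ in the first case and at $t=\infty$ in the second.

On $K_X$ it equals $-\phi_0/t$ or $-t\phi_1$, so there $|\Phi|\le C\mathcal K^{1/2}\varepsilon_m^{(1-\iota)/2}$. On $\{h=\iota\}$ we have $|\Phi|\le C\mathcal K^{1/2}$. Apply the maximum principle on $\{\iota<h<1\}$ to the subharmonic function $\log|\Phi|-\frac12(h-\iota)\log\varepsilon_m$. We obtain

$$
|\Phi|\le C\mathcal K^{1/2}\varepsilon_m^{(h-\iota)/2}.
$$

Evaluating at $0$ or $\infty$ gives $\mathcal K\le C\varepsilon_m^{\vartheta-\iota}$.

*(b)* Exchanging the treatment labels replaces $(z,t)$ by $(1/z,1/t)$, so we may assume $\vartheta=h(0)$. Take $\mu_0=1/2$ and $\mu_1=\underline e/(2e_1)$. Then $\tau=c_1+c_2E(1/z)$, where $c_1$ and $c_2>0$ do not depend on $G$.

The complement of $K_U\cup K_X$ in the sphere is doubly connected. Let $\Psi$ map it conformally onto an annulus $\{1<|\zeta|<\varrho\}$, with $|\Psi|=\varrho^h$ and $\Psi(0)>0$. By uniqueness, $\Psi(\bar z)=\overline{\Psi(z)}$. Let $\Psi_+$ be its boundary value on the upper side of $K_U$. Fix $t_0\in K_X$, and put

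$$
\nu_N(z)=(z-t_0)^{-2}\,\mathrm{Im}\{\Psi_+(z)^{-N}\},\qquad z\in K_U .
$$

These functions are bounded uniformly in $N$. For $\Lambda$ analytic near $K_U$,

$$
\int_{K_U}\Lambda\nu_N\,dz=\frac1{2i}\oint\frac{\Lambda(z)\Psi(z)^{-N}}{(z-t_0)^2}\,dz,
$$

where the contour circles $K_U$ clockwise.

Move the contour to $\{h=1-\iota\}$, with $1-\iota>\max\{h(0),h(\infty)\}$. There is no residue at infinity if $\Lambda$ is bounded there. Given $U$, the likelihood of a cluster is a rational function of $z$ with poles only in $K_X$. It is bounded on $\{h\le1-\iota\}$, uniformly in the data. For this likelihood, and for $\Lambda=1$, the integral is therefore $O(\varrho^{-(1-\iota)N})$. For $\Lambda=1/z$, the residue at zero gives

$$
\Big|\int_{K_U}z^{-1}\nu_N\,dz\Big|=\pi t_0^{-2}\varrho^{-\vartheta N}+O(\varrho^{-(1-\iota)N}).
$$

Subtract from $\nu_N$ its average over $K_U$, which affects only the error terms. Add a small fixed multiple of the result to the density of $z=\exp U$. This gives a new probability density.

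For large $N$ the effect changes by at least $c\varrho^{-\vartheta N}$. The conditional cluster likelihood is bounded below, so the chi-squared divergence is at most $C\varrho^{-2(1-\iota)N}$. Choose the least $N$ for which $m$ times this bound is below a small constant. By (6), the expected length is at least $c\,m^{-\vartheta/\{2(1-\iota)\}}$. Since $\iota$ is arbitrary, the result follows. ∎
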